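# Two Moments, Three Moments, or Everything: What Choices Reveal about a Learning Agent's Unobserved Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal offers incentives to an agent who is learning its own rewards, and observes only the agent's choices. Dogan, Shen, and Aswani showed that uniformly random incentives let the principal estimate the agent's normalized mean rewards, with a guaranteed accuracy of about $t^{-1/6}$ after $t$ periods. We determine how much more such data can give when the agent runs their $\epsilon$-greedy algorithm. The principal can reproduce the agent's own estimate to within order $t^{-2/3}$, and no better, so hiding the rewards costs nothing to first order. With at least three arms, the reward variances can be estimated at rate $t^{-1/6}$, which is optimal up to a factor $(\log t)^{1/6}$. Nothing else can be learned: reward distributions with the same means and variances give mutually absolutely continuous laws for the entire infinite record. We then allow adaptive incentives whose density is at most of order $t^{\alpha}$. Exactly two moments are learnable for $\alpha<1/4$, exactly three for $1/4\le\alpha<1/2$, and the whole distribution for $\alpha\ge1/2$.

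## 1. Introduction

In a repeated principal-agent game with unobserved rewards, the principal attaches a payment to each arm of a bandit, the agent picks an arm, and only the agent sees its reward. Dogan et al. (2023a) introduced the version in which the agent must learn its own rewards. For a nonparametric family of distributions, they estimate the mean rewards, up to a common shift, from responses to uniformly random incentives. Even if every period is spent on such incentives, their Corollary 1 certifies an accuracy of order $(\log t/t)^{1/6}$ at best. This leaves two questions:

*i)* How much accuracy does the principal lose by not seeing the rewards?

*ii)* Which other features of the reward distributions can be learned from choices at all?

We answer both for the $\epsilon$-greedy agent of that paper. The loss of accuracy is of second order, and we find its exact rate. The answer to the second question depends on how finely the principal aims the offers. Roughly, a policy has *precision* $\alpha$ if its offer in period $t$ is randomized over a range of width at least of order $t^{-\alpha}$. Uniformly random incentives have precision $0$. Our main result is the following classification (Theorems 3 and 4).

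| Precision | Learnable under a suitable policy | Not learnable under any policy |
|---|---|---|
| $0\le\alpha<1/4$ | normalized means and variances | anything else |
| $1/4\le\alpha<1/2$ | the above and third central moments | anything else |
| $\alpha\ge1/2$ | the distributions, up to a common shift | the common shift |

At no precision is the fourth moment learnable while the fifth is not.

### 1.1. A Motivating Application

Dogan et al. (2023a) consider a utility that pays an energy aggregator for reserve capacity. The utility may care about the aggregator's exposure to large losses as well as its average profit. Our results show that randomized payments reveal the volatility of those profits, through occasional reversals in the aggregator's choices. Unless the payments are aimed increasingly finely, however, no length of record can reliably separate Gaussian profits from strongly skewed profits with the same means and variances.

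### 1.2. Related Literature

**1.2.1. Principal-Agent Bandit Games.** Dogan et al. (2023b) and Scheid et al. (2024a) study agents who know their mean rewards, and Scheid et al. (2024b) study no-regret agents. Liu and Ratliff (2025) improve the regret bound of Dogan et al. (2023a) from about $T^{11/12}$ to $\widetilde O(\sqrt T)$. They also locate a learning agent's sample means by adaptive search. These works estimate means in order to control regret. We know of no earlier result in this game on the learnability of other features of the reward distributions.

**1.2.2. Learning from a Learner.** Guo et al. (2022) estimate mean rewards from the actions of a low-regret bandit algorithm. Petriconi et al. (2026) study an observer of Thompson sampling who does not see the rewards. Our observer also sets incentives. Our estimator of the means is the maximum score estimator of Manski (1975) on a short window. Our estimators of higher moments use violations of revealed preference, whose sizes Echenique et al. (2011) used as a measure of irrationality.

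**1.2.3. Inference for Partly Observed Random Walks.** The closest mathematical work is Bibinger et al. (2016). They estimate the volatility of a semimartingale from Poisson points of intensity $N$ above its graph, and prove that $N^{-1/3}$ is the optimal rate. Our window length and variance rate follow their scaling, with $N=\sqrt t$. Their lower bound reveals the hidden process at additional random times, and so does ours. Duval and Hoffmann (2011) and Duval (2014) study how information about a compound Poisson process disappears in the Gaussian limit as exact observations become sparse.

In our game the observations are comparisons, they affect the hidden process, and the principal may choose them adaptively. The main new device is a rule that looks ahead when choosing the times at which to reveal the process. It yields both sharp thresholds.

### 1.3. Outline and Contributions

***Efficient estimation of the means.*** Section 2 defines the game. It shows that the principal can match the limit distribution of the agent's own estimator, with an optimal discrepancy of order $t^{-2/3}$.

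***Estimation beyond the means.*** Section 3 constructs estimators of variances, third moments, and entire distributions. They work at the boundary values $\alpha=1/4$ and $\alpha=1/2$.

***Limits of identifiability.*** Section 4 gives the matching impossibility results for all adaptive policies of the stated precision.

Section 5 discusses limitations. All proofs are in the Appendix.

### 1.4. Mathematical Notation

Vectors are bold, $\|\cdot\|$ is the maximum norm, and $\mathbf e_a$ is a unit vector. We write $\mathbb E[X;B]=\mathbb E[X\mathbf 1_B]$. Total variation distance is $\mathrm{TV}$, and $\mathrm H(P,Q)=1-\int\sqrt{dP\,dQ}$. The latter is subadditive over products, and $\mathrm{TV}\le\sqrt{2\mathrm H}$. Positive constants $c,C$ may change between lines and never depend on time. An event indexed by a time $T$ is *likely* if it fails with probability $O(T^{-20})$.

## 2. Principal's Efficient Estimator

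### 2.1. The Repeated Game

There is a fixed number $n\ge2$ of arms. Arm $a$ gives the agent independent rewards with law $F_a$, and $F=(F_a)$ is the *profile*. After rescaling, mean rewards lie in $[0,1]$ and incentives lie in $\mathcal C=[0,1+\gamma]$, where $\gamma>0$.

**Assumption 1.** *For a known constant $K$, each $F_a$ has mean $r_a\in[0,1]$, has a density bounded by $K$, and satisfies $\mathbb E e^{z(X-r_a)}\le e^{K^2z^2/2}$ for all real $z$.*

Let $\kappa_{k,a}$ be the $k$th central moment of $F_a$, and let $\sigma_a^2=\kappa_{2,a}$. A common shift of all rewards changes no choice, so we work with the normalized means $s_a=r_a-r_1$.

The agent follows Algorithm 2 of Dogan et al. (2023a). Let $N_{t,a}$ be the number of plays of arm $a$ before period $t$, and let $\hat r_{t,a}$ be their average reward. The agent first plays each arm once. In period $t>n$ it sees the offer $\boldsymbol\pi_t\in\mathcal C^n$. With probability $\epsilon_t=\min\{1,m/\sqrt t\}$, where $m\ge1$, it *explores* by choosing $A_t$ uniformly. Otherwise it chooses the first maximizer of $\hat r_{t,a}+\pi_{t,a}$.

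The principal draws i.i.d. random elements $U_t$. The *record* is the sequence $(U_t,A_t)_{t\ge1}$, and $\mathbb P_F$ denotes its law. A policy makes $\boldsymbol\pi_t$ a function of $U_t$ and the record before $t$. We take the principal's own rewards to be independent of the agent's and leave them out.

**Definition 1.** A policy has *precision* $\alpha\ge0$ if there are constants $\lambda,\Lambda>0$ such that:

1. $U_t$ includes a coin with success probability $\lambda$ and an independent uniform point of $\mathcal C^n$. On success that point is offered, and the period is called *uniform*.
2. For every possible record before $t$ and all $a\ne b$, the difference $\pi_{t,a}-\pi_{t,b}$ has a conditional density bounded by $\Lambda t^\alpha$.

The *uniform policy* makes every period uniform and has precision $0$. A policy of precision $\alpha$ also has every larger precision.

The *state* at time $T$ consists of $\hat{\mathbf r}_T$ and the record before $T$. Put $\ell_T=C_0\sqrt{\log T}$. The state is *regular* if $\min_aN_{T,a}\ge c_0T$ and $\|\hat{\mathbf r}_T-\mathbf r\|\le\ell_T/\sqrt{c_0T}$. Appendix A.1 fixes $c_0$ and $C_0$ and shows that the state is likely regular.

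### 2.2. Tracking the Agent's Estimate

Fix an ordered pair $(a,b)$ of distinct arms, and put
$$D_t=\hat r_{t,b}-\hat r_{t,a},\qquad Z_t=\pi_{t,a}-\pi_{t,b}.$$
A period is a *duel* if $\max\{\pi_{t,a},\pi_{t,b}\}\ge1+3\gamma/4$ and all other incentives are at most $\gamma/4$. If $\|\hat{\mathbf r}_t-\mathbf r\|\le\gamma/8$ and the agent does not explore, then in a duel
$$A_t=b\ \text{ if } Z_t<D_t,\qquad A_t=a\ \text{ if } Z_t>D_t.\tag{1}$$
A uniform offer satisfies $\mathbb P(\text{duel},\,Z_t\in dz)=f_0\,dz$ for $|z|\le1+3\gamma/4$, where $f_0=(\gamma/4)^{n-1}(1+\gamma)^{-n}$.

Let $\widetilde D_t$ be the smallest minimizer, over $|z|\le1+\gamma/4$, of
$$\sum_v\big(\mathbf 1\{A_v=a,\ Z_v\le z\}+\mathbf 1\{A_v=b,\ Z_v>z\}\big),\tag{2}$$
where $v$ ranges over the uniform duels in the last $\lceil t^{2/3}\rceil$ periods before $t$.

**Proposition 1.** *Under a policy of any precision, for $1\le x\le\log^2t$,*
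$$\mathbb P\big(|\widetilde D_t-D_t|>xt^{-2/3}\big)\le Ce^{-cx}+Ct^{-20}.$$

Let $\tilde s_{t,1}=0$, and let $\tilde s_{t,b}$ be $\widetilde D_t$ for the pair $(1,b)$. The agent's own estimate is $\hat s_{t,b}=\hat r_{t,b}-\hat r_{t,1}$. Let $q_a>0$ be the probability that arm $a$ maximizes $\mathbf r+\boldsymbol\pi$ for a uniform offer.

**Theorem 1 (Means).** *Under the uniform policy, the following hold.*

*(a) $\|\tilde{\mathbf s}_t-\hat{\mathbf s}_t\|=O_{\mathbb P}(t^{-2/3})$. Both $\sqrt t(\tilde{\mathbf s}_t-\mathbf s)$ and $\sqrt t(\hat{\mathbf s}_t-\mathbf s)$ converge in law to $(\chi_b-\chi_1)_b$, where the $\chi_a\sim\mathcal N(0,\sigma_a^2/q_a)$ are independent.*

*(b) There is $c>0$ such that, for large $t$, every function $\bar s$ of the record before $t$ satisfies $\mathbb P(|\bar s-\hat s_{t,2}|>ct^{-2/3})\ge1/2$. This holds even if $\bar s$ may depend on $F$.*

**Remark 1.** Suppose the rewards were Gaussian with known variances and were observed. The log likelihood ratio of $\mathbf r+\mathbf z/\sqrt t$ to $\mathbf r$ would be
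$$\sum_a\frac{N_{t,a}}{\sigma_a^2}\Big(\frac{z_a(\hat r_{t,a}-r_a)}{\sqrt t}-\frac{z_a^2}{2t}\Big).$$
At interior $\mathbf r$, this model is locally asymptotically normal with information $\mathrm{diag}(q_a/\sigma_a^2)$. The limit in (a) is therefore the efficiency bound even for a principal who sees the rewards (van der Vaart 1998, Chapter 8).

## 3. Estimation Beyond the Means

### 3.1. Principal's Aimed Policy

**Algorithm 1** (parameter $\alpha\in\{0,1/4,1/2\}$).

1. Make the first $n$ periods uniform. Split the remaining time into consecutive blocks $[u,u+W)$. For the three values of $\alpha$, respectively, take
$$W=\lceil u^{2/3}\rceil,\qquad W=\lceil u^{1/2}(\log u)^{-1/10}\rceil,\qquad W=2.$$
2. Assign the ordered pairs $(a,b)$ to the blocks cyclically. At the start of a block, compute $\widetilde D_u$ for its pair and set $h=\gamma u^{-\alpha}/4$.
3. Independently make each period of the block uniform with probability $1/2$, and a *probe* otherwise.
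4. In a probe, independently draw $Z_t$ uniformly from $[\widetilde D_u-h,\widetilde D_u+2h]$, the larger of $\pi_{t,a},\pi_{t,b}$ uniformly from $[1+3\gamma/4,1+\gamma]$, and each other incentive uniformly from $[0,\gamma/4]$.

These offers lie in $\mathcal C^n$, and the policy has precision $\alpha$. On the interval in Step 4, $\mathbb P(\text{probe},\,Z_t\in dz)=f\,dz$ with $f=1/(6h)$. The choice probabilities in a block will be close to
$$\mathbf p=\mathbf q/2+\mathbf e_a/3+\mathbf e_b/6.$$
For the uniform policy we use the blocks of the case $\alpha=0$, call every duel a probe, and put $f=f_0$ and $\mathbf p=\mathbf q$.

In either case, define
$$w=u^{-2/3}\log^2u,\qquad \delta=\sqrt W/u,\qquad \mu=fW\delta.$$
A probe is *retained* if $|Z_t-\widetilde D_u|\le w$. A block is *good* if the state at $u$ is regular and $|\widetilde D_u-D_u|\le w/2$. By Proposition 1, a block is likely good.

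### 3.2. Moments from Reversals

Two retained probes $v<v'$ in a block form a *reversal* if $|Z_{v'}-Z_v|\le\delta\log u$ and either
$$(A_v,A_{v'})=(a,b),\ Z_v<Z_{v'},\qquad\text{or}\qquad(A_v,A_{v'})=(b,a),\ Z_v>Z_{v'}.$$
In a reversal the agent leaves an arm whose relative payment has improved. Unless it explored, its estimate must have crossed both offers. This gives access to the moments of the change in its estimate, because
$$\iint_{0<z<z'<x}(z'-z)^{k-2}\,dz\,dz'=\frac{x^k}{k(k-1)}\qquad(x>0).\tag{3}$$
For $k\in\{2,3\}$, define
$$R_k=\sum_{\text{reversals}}(Z_{v'}-Z_v)^{k-2},\qquad \widehat\Gamma_k=\frac{6k(k-1)u^k}{f^2(W^3-W)}R_k,\tag{4}$$
$$\Gamma_k=p_b\kappa_{k,b}\Big(\frac u{N_{u,b}}\Big)^k+(-1)^kp_a\kappa_{k,a}\Big(\frac u{N_{u,a}}\Big)^k.\tag{5}$$
Let $\mathbb E_u$ denote expectation given the full history before $u$.

**Proposition 2.** *Consider the uniform policy, or Algorithm 1 with $\alpha\in\{0,1/4\}$. On good blocks with large $u$,*
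$$|\mathbb E_u\widehat\Gamma_k-\Gamma_k|\le CW^{k/2-1}\big(u^{-1/3}+\sqrt W\,\|\hat{\mathbf r}_u-\mathbf r\|\big),\qquad \mathbb E_u\widehat\Gamma_k^2\le CW^{k-2}\mu^{-4}.$$

Under the uniform policy, let $\widehat V_{ab}$ be the average of $\widehat\Gamma_2$ over the blocks of pair $(a,b)$ contained in $[t/2,t)$.

**Theorem 2 (Variances).** *Under the uniform policy,*
$$\widehat V_{ab}=\frac{\sigma_a^2}{q_a}+\frac{\sigma_b^2}{q_b}+O_{\mathbb P}(t^{-1/6}).$$
*If $n\ge3$, then for distinct arms $a,b,b'$,*
$$\frac{N_{t,a}}{2t}\big(\widehat V_{ab}+\widehat V_{ab'}-\widehat V_{bb'}\big)=\sigma_a^2+O_{\mathbb P}(t^{-1/6}).$$

### 3.3. Distributions from Consecutive Offers

For $\alpha=1/2$, a block has two periods. Let $\psi$ be twice continuously differentiable with compact support, put $N=N_{u,b}+1$, and define
$$\widehat\Psi=\Big(\frac Nf\Big)^2\psi''\big(N(Z_{u+1}-Z_u)\big)\,\mathbf 1\{\text{both periods are retained probes},\ A_u=b,\ A_{u+1}=a\}.\tag{6}$$

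**Proposition 3.** *Under Algorithm 1 with $\alpha=1/2$, uniformly over good blocks as $u\to\infty$,*
$$\mathbb E_u\widehat\Psi=\int\psi(x-r_b)\,dF_b(x)+o(1),\qquad \mathbb E_u\widehat\Psi^2\le Cu.$$

Averaging the block statistics with weights $W/u$ gives the positive half of the classification.

**Theorem 3 (Learnable Features).** *Let $n\ge2$. Under Algorithm 1, there are estimators that are consistent in probability for $\mathbf s$ and for:*

*(a) all variances, if $\alpha=0$;*

*(b) all variances and third central moments, if $\alpha=1/4$;*

*(c) all centered reward distributions, in the weak topology, if $\alpha=1/2$.*

## 4. The Limits of Identifiability

An informal count suggests the thresholds. The agent's estimate moves by about $\sqrt W/t$ in $W$ periods. An offer falls in this range about once every $W=t^{2(1-\alpha)/3}$ periods, so the principal effectively sees sums of $W$ rewards. Such a sum carries information of order $W^{-(k-2)}$ about the $k$th moment, or $W^{-(k-1)}$ per period. This is summable for $k=3$ when $\alpha<1/4$, and for $k=4$ when $\alpha<1/2$. The sequence of thresholds ends there. At $\alpha=1/2$, two consecutive offers fall within order $1/t$ of the estimate infinitely often, and they expose single rewards.

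### 4.1. Reconstructing the Record from Sums

To make the count rigorous, we reconstruct the record from sums of rewards, using very few short sums. Generate the rewards of each arm from an i.i.d. *list*, whose $j$th entry is used at the arm's $j$th play. The *seeds* of period $t$ are $U_t$, the agent's exploration coin, and its random arm.

A *reader* starts from the state at $T$ and knows all seeds of $[T,2T)$. It moves a checkpoint from $T$ to $2T$. At each move it queries, for every list, the sum of a chosen number of the next unread entries. The *length* of a move is the number of periods passed.

**Proposition 4.** *Fix a policy of precision $\alpha$ and a regular state at a large time $T$. There is a reader, depending on the profile only through $K$, and a likely event $\mathcal E$ with the following properties. On $\mathcal E$, each move queries exactly the sums of the rewards collected in the periods passed, and the reader outputs the true state at $2T$. For $g=1,2,4,\dots$, the number $\nu_g$ of moves with length in $[g,2g)$ satisfies*
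$$\mathbb E[\nu_g;\mathcal E]\le C\min\{T/g,\ g^2T^{2\alpha-1}\log T\}.\tag{7}$$

The reader looks ahead along every possible response to a near-tie. Short moves can then be charged to *pairs* of near-ties, which produces the exponent $2\alpha$. The next lemma bounds what each query reveals.

**Lemma 1.** *Let $F_a$ and $G_a$ satisfy Assumption 1 and have the same first $k$ moments, where $k\in\{2,3\}$. Then their convolution powers satisfy $\mathrm H(F_a^{*j},G_a^{*j})\le Cj^{-(k-1)}$ for all $j\ge1$.*

### 4.2. Impossibility Results

**Theorem 4 (Unlearnable Features).** *Let $n\ge2$, and let $F$ and $G$ satisfy Assumption 1 with the same normalized means and the same variances. Fix any policy of precision $\alpha$. The laws $\mathbb P_F$ and $\mathbb P_G$ of the infinite record are mutually absolutely continuous if*

*(a) $\alpha<1/4$, or*

*(b) $\alpha<1/2$ and the third central moments also agree.*

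For such a pair, any sequence of tests whose size tends to zero also has power tending to zero. No feature that differs between $F$ and $G$ has a consistent estimator. Together with Theorem 3, this proves the table in Section 1. For the uniform policy we obtain a dichotomy in the spirit of Kakutani (1948).

**Corollary 1.** *Under the uniform policy with $n\ge3$, the laws $\mathbb P_F$ and $\mathbb P_G$ are mutually absolutely continuous if the normalized means and variances agree. Otherwise they are mutually singular.*

The same reader shows that Theorem 2 is nearly optimal.

**Theorem 5 (Lower Bound for Variances).** *Fix a policy of precision $0$ and a Gaussian profile $F$. Obtain $G$ by multiplying $\sigma_1^2$ by $1+\theta$, where $\theta=c(t\log t)^{-1/6}$. For small enough $c>0$ and large $t$, the two laws of the record before $t$ are within $1/2$ in total variation. Hence every estimator of the first arm's variance errs by at least $\theta\sigma_1^2/2$, with probability at least $1/4$, under $F$ or under $G$.*

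**Remark 2.** Under the uniform policy, our agent misses the true best arm with probability $O(t^{-1/2})$, as the proof of Theorem 1 shows. It therefore satisfies Assumption 2 of Dogan et al. (2023a). For that policy, our lower bounds also limit any guarantee stated for their whole class of agents.

## 5. Conclusions and Open Questions

Uniformly random incentives reveal the agent's normalized means with full efficiency, reveal its variances slowly, and reveal no other feature. Aiming the incentives changes the set of learnable features at exactly two thresholds.

Our policies keep a constant fraction of uniform periods, so they are designed for estimation and not for low regret. We do not treat decaying exploration, discrete rewards, or other learning algorithms, and our constants may be exponential in $n$. Two small gaps also remain. Theorems 2 and 5 differ by $(\log t)^{1/6}$. For two arms under the uniform policy, we estimate $\sigma_1^2/q_1+\sigma_2^2/q_2$ but do not decide whether its two terms can be separated.

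## Appendix. Proofs of All Results

### A.1. Preliminaries

All times below are taken sufficiently large. Given the history before any period, the unused entries form independent i.i.d. lists, independent of the future seeds.

If arm $a$ is played $j$ times in $[u,v)$, and these rewards, centered at $r_a$, sum to $Y$, then
$$\hat r_{v,a}-\hat r_{u,a}=\frac{Y-j(\hat r_{u,a}-r_a)}{N_{u,a}+j}.\tag{8}$$
Put $\mathrm{gap}(\mathbf y)=\min_{a\ne b}|y_a-y_b|$. This function is 2-Lipschitz. If $\mathrm{gap}(\mathbf y)>2\|\mathbf y-\mathbf y'\|$, then $\mathbf y$ and $\mathbf y'$ have the same unique maximizer. For any fixed $\mathbf y$ and any record before $t$, Definition 1 gives
$$\mathbb P\big(\mathrm{gap}(\mathbf y+\boldsymbol\pi_t)\le x\big)\le Ct^\alpha x,\tag{9}$$
where the probability is over $U_t$.

**Lemma 2.** *Under a policy of any precision, the following hold, with constants that depend on the profile only through $K$.*

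*(a) The state at $T$ is likely regular, and $\mathbb E[\|\hat{\mathbf r}_T-\mathbf r\|;\text{regular}]\le CT^{-1/2}$.*

*(b) Given a regular state at $T$, there is a likely event $\mathcal E$ on which*
$$\|\hat{\mathbf r}_v-\hat{\mathbf r}_u\|\le\rho(v-u)\quad(T\le u\le v\le2T),\qquad\rho(g):=C_1\ell_T\sqrt g/T,$$
*and every arm is played at least $c_0g$ times in any $g\ge\ell_T^2$ consecutive periods of $[T,2T)$.*

*(c) Given a regular state at $u$, let $W\le2u^{2/3}$ and $\delta=\sqrt W/u$. There is a function $M\ge1$ of the unused entries with $\mathbb P(M>x)\le Ce^{-cx^2}$ and the following property. Whichever arms are played in $[u,u+W)$, the centered partial sums of each arm's new rewards are at most $M\sqrt W$ in absolute value, and $\|\hat{\mathbf r}_v-\hat{\mathbf r}_u\|\le M\delta$ for $u\le v\le u+W$.*

**Proof.** Call a period *reserved* for $a$ if it is uniform, the agent does not explore, $\pi_{t,a}\ge1+3\gamma/4$, and all other incentives are at most $\gamma/4$. For each $a$ these events are independent over time, with probability at least some constant $4c_0$. In such a period the agent chooses $a$ whenever $\|\hat{\mathbf r}_t-\mathbf r\|\le\gamma/8$. Take $C_0$ large enough for the union bounds below.

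(a) By sub-Gaussian and Chernoff bounds, three events are likely:

- For all $j\le T$, the first $j$ centered entries of each list sum to at most $\ell_T\sqrt j$ in absolute value.
- Exploration alone plays each arm at least $c\sqrt T$ times before $T/2$.
- Each arm has at least $c_0T$ reserved periods in $[T/2,T)$.

The first two give $\|\hat{\mathbf r}_t-\mathbf r\|\le\gamma/8$ on $[T/2,T]$. The third then gives $N_{T,a}\ge c_0T$, and the first gives regularity. The expectation bound holds because $N_{T,a}(\hat r_{T,a}-r_a)$ is a martingale in $T$ with variance at most $K^2T$.

(b) Let $\mathcal E$ require two things. Every run of $j$ consecutive centered entries among the first $T$ unused entries of a list sums to at most $\ell_T\sqrt j$ in absolute value. Every $g\ge\ell_T^2$ consecutive periods of $[T,2T)$ include at least $c_0g$ reserved for each arm. This event is likely. On it, $\|\hat{\mathbf r}_u-\mathbf r\|\le C\ell_T/\sqrt T$ throughout $[T,2T]$, so reserved arms are played. The bound $\rho$ follows from (8).

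(c) Let $M_0\sqrt W$ be the largest absolute centered partial sum among the first $W$ unused entries of any list. The exponential maximal inequality gives $\mathbb P(M_0>x)\le2n\exp(-x^2/(2K^2))$. Since $\sqrt W\|\hat{\mathbf r}_u-\mathbf r\|\le1$, (8) proves the claim with $M=(M_0+1)/c_0$. ∎

### A.2. Results in Section 2

**Proof of Proposition 1.** Let $W=\lceil t^{2/3}\rceil$, $u=t-W$, and $y=xt^{-2/3}/3$. Condition on a regular state at $u$. By Lemma 2(c), outside probability $Ce^{-cx^2}$ we have $\|\hat{\mathbf r}_v-\hat{\mathbf r}_u\|\le y/2$ for $u\le v\le t$. Then $|D_v-D_u|\le y$, and (1) applies.

Suppose $\widetilde D_t>D_u+2y$. The point $z_0=D_u+y$ is feasible in (2). Moving from $z_0$ to $\widetilde D_t$ adds one to the loss for each non-exploring uniform duel with $Z_v\in(z_0,\widetilde D_t]$, and subtracts at most one for each exploring one. So the agent explored in at least half of these duels.

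List the window's uniform duels with $Z_v>z_0$ in increasing order of $Z_v$. Let $J$ of them have $Z_v\le z_0+y$. The list is independent of the agent's coins. Given the list, the probability that the agent explored in at least half of the first $j$, for some $j\ge J$, is at most
$$\sum_{j\ge J}2^j\epsilon_u^{j/2}\le2^{1-J}.$$
As $J$ is binomial with parameters $W$ and $\lambda f_0y$, we have $\mathbb E2^{-J}\le e^{-cx}$. The case $\widetilde D_t<D_u-2y$ is symmetric. Outside these events, $|\widetilde D_t-D_t|\le3y$. ∎

**Proof of Theorem 1.** (a) Proposition 1 gives the first claim. By (9) and Lemma 2(a), the agent fails to maximize $\mathbf r+\boldsymbol\pi_t$ with probability at most
$$\epsilon_t+C\,\mathbb E\min\{1,\|\hat{\mathbf r}_t-\mathbf r\|\}=O(t^{-1/2}).$$
The maximizers of $\mathbf r+\boldsymbol\pi_t$ are i.i.d. with law $\mathbf q$. Hence
$$\mathbb E|N_{t,a}/t-q_a|\le Ct^{-1/2}.\tag{10}$$
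By (10) and Kolmogorov's maximal inequality, replacing $N_{t,a}$ by $\lfloor q_at\rfloor$ changes the centered sum of list $a$ by $o_{\mathbb P}(\sqrt t)$. The central limit theorem for the independent lists completes the proof.

(b) Let $W=\lfloor\varepsilon t^{2/3}\rfloor$ and $u=t-W$, and condition on a regular state at $u$. Consider the frozen run, in which the agent uses $\hat{\mathbf r}_u$ throughout $[u,t)$. Its record depends only on the seeds.

Choose $x$ with $\mathbb P(M>x)\le0.1$. By (9), the probability that $\mathrm{gap}(\hat{\mathbf r}_u+\boldsymbol\pi_v)\le2x\delta$ for some $v\in[u,t)$ is at most $Cx\varepsilon^{3/2}$. Choose $\varepsilon$ to make this at most $0.1$. The frozen and true runs then agree with probability at least $0.8$.

With probability $1-o(1)$, the frozen run plays arm 2 some number $j\ge c_0W$ of times. Condition on the seeds and on all other lists. In the frozen run, $\bar s$ is now a constant. The value of $\hat s_{t,2}$ is a constant plus a sum of $j$ fresh rewards divided by a number at most $t$. By the Berry–Esseen theorem, the two are within $ct^{-2/3}$ with probability at most $Cc/\sqrt\varepsilon+o(1)$. For small $c$ this is at most $0.1$. Thus $\mathbb P(|\bar s-\hat s_{t,2}|\le ct^{-2/3})\le0.3+o(1)$. ∎

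### A.3. Results in Section 3

**Proof of Proposition 2.** Condition on the history before a good block. The block lengths give
$$c/\log u\le\mu\le C,\qquad fWw\le Cu^{1/12}\log^2u,\qquad W^{-1}+W/u\le Cu^{-1/3}.$$
Take $M$ from Lemma 2(c), and let $\mathcal M=\{M\le\frac14\log u\}$. Its complement has probability $O(u^{-j})$ for every $j$. All variables below have moments bounded by powers of $u$, so inserting or removing $\mathbf 1_{\mathcal M}$ has a negligible effect.

On $\mathcal M$, whichever arms are played, (1) applies throughout the block. Also, all $D_v$ lie within $w$ of $\widetilde D_u$, and any two differ by at most $\delta\log u$.

Write $R_k=R^*+R'$, where $R^*$ collects the reversals in which the agent explored in neither period.

*Step 1: Exploration.* Let $B'$ count ordered pairs of distinct retained probes whose $Z$ values differ by at most $\delta\log u$, with exploration in the first member of the pair. Then $|R'|\le(\delta\log u)^{k-2}B'$. By independence of the seeds,
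$$\mathbb EB'\le(2Wfw\epsilon_u)(2Wf\delta\log u)\le Cu^{-5/12}\log^3u.$$
The number of retained probes is likely at most $Cu^{1/12}\log^2u$, and $B'$ is at most its square. Hence $\mathbb EB'^2\le Cu^{-1/4}\log^7u$. Therefore
$$\mathbb E|R'|\le C\delta^{k-2}u^{-2/5},\qquad \mathbb ER'^2\le C\delta^{2(k-2)}.$$

*Step 2: Second moment.* On $\mathcal M$, every probe contributing to $R^*$ has $|Z_v-D_u|\le2M\delta$. Given the lists, the number $B$ of retained probes with this property is binomial with mean at most $4M\mu\le CM$. Since $|R^*|\le(4M\delta)^{k-2}B^2$, we get $\mathbb ER_k^2\le C\delta^{2(k-2)}$. The normalization in (4) satisfies
$$\frac{6k(k-1)u^k}{f^2(W^3-W)}\,\delta^{k-2}\le CW^{k/2-1}\mu^{-2}.\tag{11}$$
This proves the second claim. It also shows that $R'$ contributes at most $CW^{k/2-1}u^{-1/3}$ to the bias.

*Step 3: Integrating out two offers.* Fix $v<v'$ in the block. For $a'\in\{a,b\}$, consider the run in which the choice at $v$ is overridden to $a'$. Let $\Delta^{a'}$ be the value of $D_{v'}-D_v$ in that run. The run coincides with the true one when $A_v=a'$.

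Offers within a block do not depend on choices within it. Hence $(D_v,\Delta^a,\Delta^b,M)$ is independent of the seeds of periods $v$ and $v'$. On $\mathcal M$, and up to null ties, two non-exploring probes at $v,v'$ form a reversal exactly when
$$D_v<Z_v<Z_{v'}<D_v+\Delta^a\qquad\text{or}\qquad D_v+\Delta^b<Z_{v'}<Z_v<D_v.$$
Put $\phi_+(x)=x^k\mathbf 1\{x>0\}$ and $\phi_-(x)=x^k\mathbf 1\{x<0\}$. By (3), up to a negligible error, this pair contributes
$$\frac{(1-\epsilon_v)(1-\epsilon_{v'})f^2}{k(k-1)}\,\mathbb E\big[\phi_+(\Delta^a)+\phi_-(\Delta^b)\big]\tag{12}$$
to $\mathbb ER^*$.

*Step 4: Comparison with an independent walk.* Work in one overridden run. Let $X$ be the reward in period $i$. Set $\eta_i=(X-r_b)/N_{u,b}$ if $b$ is played, $\eta_i=-(X-r_a)/N_{u,a}$ if $a$ is played, and $\eta_i=0$ otherwise. Sums below run over $v\le i<v'$. By (8) and Lemma 2(c), both $\Delta^{a'}$ and $\sum\eta_i$ are $O(M\delta)$, and
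$$\Big|\Delta^{a'}-\sum\eta_i\Big|\le C\delta\big(MW/u+\sqrt W\|\hat{\mathbf r}_u-\mathbf r\|\big).\tag{13}$$

Given the past of the run, the law of $\eta_i$ is a mixture of $n$ fixed centered laws, one for each arm. Their $j$th absolute moments are $O(u^{-j})$. The weights $\mathbf p_i$ are the choice probabilities. On $\mathcal M$, for $i>v$, (1) and (9) applied to the uniform offers give
$$\|\mathbf p_i-\mathbf p\|\le C\big(\|\hat{\mathbf r}_i-\mathbf r\|+\epsilon_i+fw\big)\le Cu^{-1/3}.\tag{14}$$

Let $\zeta_i$ be i.i.d. draws from the mixture with weights $\mathbf p$, independent of the run. We use Lindeberg's replacement method. For $\phi\in\{\phi_+,\phi_-\}$,
$$|\phi(x+y)-\phi(x)-\phi'(x)y|\le Cy^2(|x|+|y|)^{k-2}.$$
Replace $\eta_i$ by $\zeta_i$, from the last index to the first. Each mixture component is centered, so the $i$th replacement changes the expectation of $\phi$ by at most
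$$Cu^{-2}\,\mathbb E\big[\|\mathbf p_i-\mathbf p\|(|x_i|+\delta)^{k-2}\big],\qquad x_i=\sum_{j<i}\eta_j+\sum_{j>i}\zeta_j.$$
Here $\mathbb Ex_i^2\le C\delta^2$. Use (14) for $i>v$ and the bound $1$ for $i=v$. The total change is at most $C\delta^k(u^{-1/3}+W^{-1})$.

The $\zeta_i$ have the same law in both overridden runs, and $\phi_+(x)+\phi_-(x)=x^k$. For $k\in\{2,3\}$, we have $\mathbb E(\sum\zeta_i)^k=(v'-v)u^{-k}\Gamma_k$. Together with (13), this gives
$$\Big|\mathbb E[\phi_+(\Delta^a)+\phi_-(\Delta^b)]-(v'-v)u^{-k}\Gamma_k\Big|\le C\delta^k\big(u^{-1/3}+\sqrt W\|\hat{\mathbf r}_u-\mathbf r\|\big).$$
Dropping the exploration factors in (12) adds $O(\delta^ku^{-1/2})$ to this error. Finally, sum (12) over pairs and use $\sum_{v<v'}(v'-v)=(W^3-W)/6$ and $u^k\delta^k=W^{k/2}$. ∎

**Proof of Theorem 2.** There are of order $t^{1/3}$ blocks in the average, and all are good with probability $1-o(1)$. On them $\mu\ge c$. The variables $\mathbf 1_{\rm good}(\widehat\Gamma_2-\mathbb E_u\widehat\Gamma_2)$ are martingale differences with bounded variances, so their average is $O_{\mathbb P}(t^{-1/6})$.

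By Proposition 2 and Lemma 2(a), the bias on good blocks is $O(t^{-1/6})$ in $L^1$. By (5) and (10), on good blocks $\Gamma_2$ differs from $\sigma_a^2/q_a+\sigma_b^2/q_b$ by $O(t^{-1/2})$ in $L^1$. This proves the first claim, and (10) gives the second. ∎

**Proof of Proposition 3.** Condition on the history before a good block. Let $X$ be the next entry of list $b$, and put $\xi=X-\hat r_{u,b}$. If $A_u=b$, then $D_{u+1}=D_u+\xi/N$. The event $|\xi|>\log u$ has a negligible effect.

Put $y=N(Z_{u+1}-Z_u)$. Two non-exploring probes give $(A_u,A_{u+1})=(b,a)$ exactly when
$$D_u+(\xi-y)/N<Z_u<D_u.$$
For $y$ in the support of $\psi$ and $|\xi|\le\log u$, both probes are then retained. Given $\xi$, this event has density $(1-\epsilon_u)(1-\epsilon_{u+1})(f/N)^2(y-\xi)_+$ in $y$. Since
$$\int\psi''(y)(y-\xi)_+\,dy=\psi(\xi),$$
it contributes $\mathbb E\psi(\xi)+o(1)=\mathbb E\psi(X-r_b)+o(1)$ to $\mathbb E_u\widehat\Psi$.

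The probability of two retained probes with $y$ in the support of $\psi$ and with some exploration is at most $C\epsilon_u(fw)(f/N)$. This is $o((f/N)^2)$, because $\epsilon_uNw=O(u^{-1/6}\log^2u)$. The first claim follows.

The same calculations give $\mathbb P(\widehat\Psi\ne0)\le C(f/N)^2$. Hence $\mathbb E_u\widehat\Psi^2\le C(N/f)^2\le Cu$. ∎

**Proof of Theorem 3.** Proposition 1 and Lemma 2(a) give $\tilde{\mathbf s}_t\to\mathbf s$.

Let $V$ be $\widehat\Gamma_2$ if $\alpha=0$, either $\widehat\Gamma_2$ or $\widehat\Gamma_3$ if $\alpha=1/4$, and $\widehat\Psi$ if $\alpha=1/2$. Average $V$ with weights $\omega=W/u$ over the blocks of a fixed pair completed before $t$. The weights sum to order $\log t$. By the Borel–Cantelli lemma, only finitely many blocks are not good, and they do not affect the limit.

On good blocks, Propositions 2 and 3 give
$$\omega\,\mathbb E_uV^2\le C(\log u)^{2/5}.$$
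The largest case is $\alpha=1/4$, $k=3$. There $\mu$ has order $(\log u)^{-3/20}$ and $\omega W$ has order $(\log u)^{-1/5}$. Thus $\sum\omega\mathbf 1_{\rm good}(V-\mathbb E_uV)$ has variance $O((\log t)^{7/5})=o(\log^2t)$.

The bias on good blocks tends to zero in $L^1$. For $\alpha=1/4$, $k=3$, Lemma 2(a) bounds it by $C(u^{-1/12}+(\log u)^{-1/10})$. The weighted average of $V$ therefore differs by $o_{\mathbb P}(1)$ from the weighted average of its target.

*Parts (a) and (b).* Bound (14) also holds in the true run, and almost surely it applies in all late blocks. Blocks in one cycle have asymptotically equal lengths. The martingale strong law gives
$$N_{t,a}/t\to\bar q_a:=q_a/2+1/(2n).$$
So both $\bar{\mathbf q}$ and $\mathbf q$ can be estimated consistently. Put $x_a=\kappa_{k,a}/\bar q_a^k$. The averages for the pairs $(a,b)$ and $(b,a)$ converge to
$$\Big(\frac{q_b}2+\frac16\Big)x_b+(-1)^k\Big(\frac{q_a}2+\frac13\Big)x_a,\qquad \Big(\frac{q_a}2+\frac16\Big)x_a+(-1)^k\Big(\frac{q_b}2+\frac13\Big)x_b.$$
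This linear system has a nonzero determinant. Solving it with estimated coefficients gives consistent estimates of $\kappa_{k,a}$ and $\kappa_{k,b}$.

*Part (c).* Choose a sequence of admissible functions $\psi_j$ that is uniformly dense in the continuous functions vanishing at infinity. We have consistent estimates $\hat m_j$ of $\int\psi_j(x-r_b)\,dF_b(x)$. The centered laws allowed by Assumption 1 form a weakly compact set, and these continuous functionals separate its points. An element $P$ of that set minimizing
$$\sum_j2^{-j}\min\Big\{1,\Big|\hat m_j-\int\psi_j\,dP\Big|\Big\}$$
to within $1/t$ is therefore consistent. ∎

### A.4. Results in Section 4

**Proof of Proposition 4.** Take $\mathcal E$ and $\rho$ from Lemma 2(b).

*Step 1: The reader.* The reader keeps a checkpoint $u$, where it holds $\hat{\mathbf r}_u$, and a frontier $\tau\ge u$, before which it has recorded all choices. To move the checkpoint, it counts the recorded plays of each arm in the periods passed, queries the corresponding sums, and updates the means. It starts with $u=\tau=T$ and repeats the following.

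1. *Extend.* While $\tau<2T$ and either $\tau=u$ or $\mathrm{gap}(\hat{\mathbf r}_u+\boldsymbol\pi_\tau)>2\rho(\tau-u)$, record the choice that an agent with means $\hat{\mathbf r}_u$ makes with the seeds of period $\tau$, and increase $\tau$ by one. Then define the *span* $d=\tau-u\ge1$. If $\tau=2T$, make a final *full move* to $2T$ and stop.
2. *Look ahead.* For each arm $a'$, simulate a branch in which $a'$ is chosen in period $\tau$ and the agent uses $\hat{\mathbf r}_u$ in periods $\tau+1,\dots,\tau+2d-1$. The test *passes* if $\tau+2d\le2T$ and $\mathrm{gap}(\hat{\mathbf r}_u+\boldsymbol\pi_v)>2\rho(3d)$ in all these periods of every branch.
3. *Move.* If the test passes, make a *full move* to $\tau$. The choice in period $\tau$ can now be computed. Record it and the choices in its branch, so that the frontier advances by $2d$. If the test fails, make a *half move* to $u+\lceil d/2\rceil$.

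On $\mathcal E$, every recorded choice uses either the exact means or a gap larger than twice their possible change. By induction, the record and the checkpoint means are correct. We work on $\mathcal E$ from now on.

*Step 2: Reduction to half moves.* The bound $\nu_g\le T/g$ is immediate, and it suffices for $g>T/8$. Assume $g\le T/8$. A move with length in $[g,2g)$ has span in $[g,4g)$. It is therefore enough to prove the second bound in (7) for the number of moves with span in $[g,2g)$, for $g\le T/4$.

Let $J_g$ count half moves with span in $[g,2g)$. After a non-final full move of span $d$, the next span is at least $2d$. After a half move it is at least $\lfloor d/2\rfloor$.

Consider the maximal runs of consecutive moves with spans below $2g$. A full move with span in $[g,2g)$ ends its run. A run starts either at the first move or just after a half move with span in $[2g,4g)$. The number of moves with span in $[g,2g)$ is thus at most
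$$J_g+J_{2g}+\mathbf 1\{\text{the first span is below }2g\}.\tag{15}$$

*Step 3: Charging half moves to two near-ties.* Put $x=4\rho(6g)$. Call period $\tau$ *tight* if $\mathrm{gap}(\hat{\mathbf r}_\tau+\boldsymbol\pi_\tau)\le x$ in the true run. By (9), a fixed period is tight with probability at most
$$\beta:=C\ell_T\sqrt g\,T^{\alpha-1}.$$
If a move has span $d<2g$ and frontier $\tau<2T$, the extension stopped because $\mathrm{gap}(\hat{\mathbf r}_u+\boldsymbol\pi_\tau)\le2\rho(d)$. Since $\|\hat{\mathbf r}_\tau-\hat{\mathbf r}_u\|\le\rho(d)$, period $\tau$ is tight. In particular, the indicator in (15) has expectation at most $2g\beta$ on $\mathcal E$.

The half moves counted by $J_g$ have distinct frontiers. Indeed, the frontier never decreases, and if it stays fixed after such a move, the span falls below $g$.

For each such move, either $\tau>2T-4g$ or the gap condition fails in some branch. In the second case, simulate that branch with $\hat{\mathbf r}_\tau$ in place of $\hat{\mathbf r}_u$. We claim that this new simulation has a gap of at most $x$ in some period of $(\tau,\tau+4g)$. Otherwise, by induction over periods, the two simulations would have the same offers and choices. All gaps in the original branch would then exceed $x-2\rho(d)\ge2\rho(3d)$, a contradiction.

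The new simulation does not refer to the reader, so we can bound its probability at a fixed $\tau$. Condition on the lists and on the seeds through period $\tau$. This fixes $\hat{\mathbf r}_\tau$ and whether $\tau$ is tight. Each later offer in a branch uses a fresh $U_v$, and (9) holds for every possible record. The conditional probability of a gap of at most $x$ in some branch is therefore at most $4ng\beta$. Summing over $\tau$ gives
$$\mathbb E[J_g;\mathcal E]\le4g\beta+4nTg\beta^2.$$
Since $T\beta\ge1$, this is at most $Cg^2T^{2\alpha-1}\log T$. Substitution in (15) proves (7). ∎

**Proof of Lemma 1.** We use the Edgeworth expansion for densities (Feller 1971, Section XVI.2, Theorem 2). Suppose a law has moments of all orders and some power of the modulus of its characteristic function is integrable. Then, for every $J$, the density of its standardized $j$-fold sum is
$$\mathfrak n(x)\Big(1+\sum_{i=1}^Jj^{-i/2}P_i(x)\Big)+o(j^{-J/2})$$
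uniformly in $x$. Here $\mathfrak n$ is the standard normal density, and the polynomial $P_i$ depends only on the first $i+2$ moments. A bounded density is square integrable, so the hypothesis holds by Plancherel's theorem.

Let $\varphi_F$ and $\varphi_G$ be the two standardized densities. By sub-Gaussianity, choose $L$ so that both put mass $O(j^{-2})$ outside $|x|\le L\sqrt{\log j}$. Take $J\ge L^2+k$. Inside this interval, the remainder is $o(j^{-k/2})\mathfrak n(x)$, and both densities exceed $\mathfrak n(x)/2$ for large $j$. The polynomials agree for $i\le k-2$. Hence, for some fixed polynomial $P$,
$$\frac{(\varphi_F-\varphi_G)^2}{\varphi_F+\varphi_G}\le j^{-(k-1)}P(x)\,\mathfrak n(x).$$
The left side dominates $(\sqrt{\varphi_F}-\sqrt{\varphi_G})^2$. Integrating and adding the tails proves the bound for large $j$. Small $j$ are covered by $\mathrm H\le1$. ∎

**Proof of Theorem 4.** Shift $G$ so that $F$ and $G$ have the same means. This does not change $\mathbb P_G$, and regularity now has the same meaning under both profiles. Put $k=2$ in case (a) and $k=3$ in case (b).

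*Step 1: Comparing the reader's transcripts.* Fix a regular state at $T$. Given the seeds and earlier answers, a query of $j$ entries of list $a$ has law $F_a^{*j}$ or $G_a^{*j}$. Assign it the cost $\mathrm H(F_a^{*j},G_a^{*j})$, and let $S$ be the total cost.

For $0<y<1$, halt the reader just before a query that would raise its cost above $y$. The halted transcripts have Hellinger affinity at least $1-y$. This follows by backward induction on the queries: a query of cost $z$ with remaining budget $y'$ gives affinity at least $(1-z)(1-y'+z)\ge1-y'$. The full transcripts are consequently within $\sqrt{2y}+\mathbb P_F(S>y)$ in total variation.

The reader is likely correct under both profiles. Apply Markov's inequality on $\mathcal E$ and optimize $y$. The two conditional laws of the state at $2T$ then satisfy
$$\mathrm{TV}\le C\big(\mathbb E_F[S;\mathcal E]\big)^{1/3}+O(T^{-20}).\tag{16}$$

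*Step 2: The cost.* On $\mathcal E$, a move of length at least $g\ge\ell_T^2$ queries at least $c_0g$ entries of each list. Any move costs at most $n$. By Lemma 1,
$$S\le C\sum_g\nu_g(\ell_T^2/g)^{k-1}\quad\text{on }\mathcal E,$$
where $g$ takes $O(\log T)$ dyadic values. For $k=3$, use the second bound in (7). For $k=2$, use
$$\frac1g\min\{T/g,\ g^2T^{2\alpha-1}\}\le(T/g^2)^{1/3}(gT^{2\alpha-1})^{2/3}=T^{(4\alpha-1)/3}.$$
We obtain
$$\mathbb E_F[S;\mathcal E]\le C\log^4T\cdot\begin{cases}T^{(4\alpha-1)/3},&k=2,\\ T^{2\alpha-1},&k=3.\end{cases}$$
In both cases, (16) is at most $CT^{-c}$.

*Step 3: The infinite record.* Let $Q_T$ be the law of the record when rewards come from $F$ before period $T$ and from $G$ afterward. The states form a Markov chain. Step 2 and Lemma 2(a) give $\mathrm{TV}(Q_T,Q_{2T})\le CT^{-c}$, so $Q_{2^j}$ converges in total variation. The limit is $\mathbb P_F$, because $Q_T$ and $\mathbb P_F$ agree on the periods before $T$.

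*Step 4: The initial segment.* We show that, for large $T$, the $F$-law of the state at $T$, restricted to regular states, is absolutely continuous with respect to its $G$-law.

Let $\varphi_a$ be the density of $G_a$. The function $\varphi_a^{*2}$ is continuous. It is positive on two open intervals $I_-,I_+$ of equal length, centered at points $x_-<2r_a<x_+$. Thus $\varphi_a^{*2j}$ is positive on each interval $iI_-+(j-i)I_+$, $0\le i\le j$. For large $j$ these cover $[jx_-,jx_+]$. One more convolution handles odd powers. So, for some $c>0$ and all large $N$, the function $\varphi_a^{*N}$ is positive on $(N(r_a-c),N(r_a+c))$.

Fix $U_1,\dots,U_{T-1}$ and a possible choice sequence, with play counts $N_a$. Given the lists, this sequence has probability between $\prod_{n<t<T}(\epsilon_t/n)$ and $1$. Under $F$, the reward sums $y_a$ on this sequence therefore have a Lebesgue sub-density. Under $G$, their sub-density is at least
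$$\prod_{n<t<T}(\epsilon_t/n)\ \prod_a\varphi_a^{*N_a}(y_a).$$
This is positive at regular states, which proves the claim.

Now let $\mathbb P_G(B)=0$. Continuing under $G$ gives $B$ probability zero from $G$-almost every state at $T$. By the claim, the same holds from $F$-almost every regular state. Hence $Q_T(B)=O(T^{-20})$, and Step 3 gives $\mathbb P_F(B)=0$. Exchanging $F$ and $G$ completes the proof. ∎

**Proof of Corollary 1.** The first claim is Theorem 4(a). Otherwise, Theorem 1 or 2 gives an estimator with different limits in probability under $F$ and $G$. Along a suitable subsequence it converges almost surely under both, which proves singularity. ∎

**Proof of Theorem 5.** Choose $K$ to cover all $\theta\in[0,1]$. The constants in Lemma 2, (7), and (16) are then uniform in $\theta$. The derivation of (16) used only equality of the means.

Two Gaussian laws with equal means and variance ratio $1+\theta$ have $\mathrm H\le C\theta^2$. So every move costs at most $C\theta^2$. Summing (7) over dyadic $g$ with $\alpha=0$ gives
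$$\mathbb E_F[S;\mathcal E]\le C\theta^2(T\log T)^{1/3}.$$

Let $T_0=\lceil t^{1/3}\rceil$. The state at $T_0$ is a function of the seeds and the first $T_0$ entries of each list. Its two laws are therefore within $C\theta\sqrt{T_0}=o(1)$ in total variation. Apply (16) and Lemma 2(a) successively for $T=T_0,2T_0,\dots$ up to $t$. The total variation between the records is at most
$$o(1)+C\sum_T\theta^{2/3}(T\log T)^{1/9}\le o(1)+Cc^{2/3}.$$
This is below $1/2$ for small $c$ and large $t$. The statement about estimators follows from Le Cam's two-point argument. ∎
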